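\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Err}{\mathcal{E}}

\begin{document}

\title{Universal extrapolation from intermediate quantiles\\ to very high quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under the log-Generalised Weibull (log-GW) tail limit, a quantile with probability of exceedance $n^{-\tau}$ can be estimated from $n$ observations, but the probability of exceeding the estimate is only guaranteed to be $n^{-\tau+o(1)}$. We construct a single estimator for which this probability is $n^{-\tau}(1+o(1))$, almost surely and locally uniformly in $\tau\ge1$, for every unbounded tail which is asymptotically equivalent to a finite formula. Here, a formula is a function definable in an o-minimal structure with a countable language. Neither the formula nor its real constants are known, and no rate of convergence is assumed. For a finite endpoint, the same is possible precisely if the log-GW limit holds. The estimator adapts to rates of convergence when they exist; for normal and lognormal samples, its relative error is $O(n^{-1/2+\eps})$. The main step is a deterministic inequality: at a generic parameter of any definable family of such tails, extrapolation from intermediate to very high quantiles amplifies errors by a bounded factor. Neither the range of probabilities nor the countability assumption can be relaxed.
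\end{abstract}

\begin{quote}
\textbf{Mathematics Subject Classification (2020)}: 62G32, 60G70, 26A12, 03C64
\end{quote}

\section{Introduction}\label{sec:intro}

Design levels for flood defences and other structures are quantiles with a prescribed probability of exceedance, which is often far smaller than the reciprocal of the sample size. Let $X_1,X_2,\dots$ be independent with distribution function $F$, and write
\[
\Lambda:=-\log(1-F),\qquad q(y):=\inf\{x:\Lambda(x)\ge y\},
\]
so $q(y)$ is the quantile for a probability of exceedance $\e^{-y}$. An estimator $\hat q_n$ of $q$ based on $X_1,\dots,X_n$ can be judged by comparing the probability with which it is actually exceeded to the prescribed one. For $T>1$, let
\begin{equation}\label{eq:err}
\Err_n(T):=\sup_{\tau\in[1,T]}\left|\log\frac{1-F(\hat q_n(\tau\log n))}{n^{-\tau}}\right|
=\sup_{z\in[\log n,T\log n]}\bigl|\Lambda(\hat q_n(z))-z\bigr| .
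\end{equation}

The classical theory of high quantile estimation combines the Generalised Pareto tail limit with a second-order condition (\citealp{dHF}, Theorem 4.3.1). Its assumptions exclude the normal and lognormal distributions; see \citet{ADG} for an analysis of the extrapolation error in such cases. For the probabilities in (\ref{eq:err}), \citet{dV} proposed to assume instead that $\log q$ is extended regularly varying ($\log q\in ERV$): for some real $\theta$ and positive function $g$,
\begin{equation}\label{eq:logGW}
\lim_{y\to\infty}\frac{\log q(y\lambda)-\log q(y)}{g(y)}=h_\theta(\lambda):=\int_1^\lambda t^{\theta-1}dt\qquad\forall\lambda>0 .
\end{equation}
Whenever we refer to this \emph{log-GW tail limit}, it is understood that $q(\infty)>1$. Assuming only (\ref{eq:logGW}), de Valk proved for an estimator based on three intermediate order statistics that $\Err_n(T)=o(\log n)$ almost surely.

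This still allows the actual and prescribed probabilities to differ by an unbounded factor. What an application requires, as pointed out in Section 6 of \citet{dV}, is that their ratio tends to one:
\begin{equation}\label{eq:goal}
\Err_n(T)\to0\qquad\forall T>1 .
\end{equation}
He obtained (\ref{eq:goal}), in probability, when $(\log q)'$ is regularly varying with a remainder vanishing somewhat faster than $1/y$. For the normal, lognormal and non-exponential gamma distributions, the remainder is of order $y^{-1}\log y$. Improved log-GW estimators were given by \citet{dVC} and \citet{ADGG}, and bias reduction for Weibull tails by \citet{DGGG}. All of these fit a fixed tail model, and their error analysis rests on conditions on the rate of convergence to that model. The obstacle to (\ref{eq:goal}) is that it requires $\Lambda$ to be extrapolated with an additive error $o(1)$. Every non-vanishing term of $\Lambda$ matters, and these terms differ from one distribution to the next.

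This article shows that the terms need not be specified. There is one estimator which satisfies (\ref{eq:goal}) almost surely whenever
\begin{equation}\label{eq:equiv}
1-F(x)\sim G(x)\quad\text{as }x\to\infty
\end{equation}
for \emph{some} positive function $G$ given by a finite formula (Theorem \ref{thm:main}). The formula may involve exponentials, logarithms, inverse functions and any number of real constants. Nothing is assumed about the rate in (\ref{eq:equiv}), and $F$ need not be continuous or belong to a domain of attraction. Finite endpoints, left for further study in \citet{dV}, are covered as well. For these, the log-GW limit turns out to be necessary and sufficient.

Section \ref{sec:reg} makes the assumption precise. Section \ref{sec:stab} contains the deterministic result on which the estimator in Section \ref{sec:est} is based, and Section \ref{sec:limits} shows what cannot be improved.

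\section{A regularity condition without a rate}\label{sec:reg}

Fix a countable collection of real functions containing $\exp$, to be called the \emph{dictionary}. A subset of $\R^k$ is \emph{definable} if it can be described by a finite expression built from real constants, $+$, $\times$, $<$, $=$, functions from the dictionary, logical connectives and quantifiers over real variables. It is \emph{$0$-definable} if only the constants $0$ and $1$ are needed. A function is definable if its graph is. Compositions, inverses, derivatives, suprema and limits of definable functions are definable. There are only countably many $0$-definable functions, and each definable function arises from one of these by fixing some of its arguments.

We assume throughout that the dictionary is \emph{o-minimal}: every definable subset of $\R$ is a finite union of points and intervals. This holds for the dictionary $\{\exp\}$ by \citet{Wilkie}, which already yields all logarithmico-exponential functions of \citet{Hardy} and their inverses. It remains true after adding the Gamma function on $(0,\infty)$ \citep{vdDS}, $\arctan$ and the normal distribution function \citep{Sp}. The examples below refer to this larger dictionary.

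A \emph{model} is a continuous, strictly increasing function $Q:\R\to\R$ with $Q(-\infty)=-\infty$. Its inverse is denoted by $H$, with $H(x):=\infty$ for $x\ge Q(\infty)$; the same subscripts will be used on $Q$ and $H$. The \emph{misfit} of $Q$ to $F$ is
\begin{equation}\label{eq:misfit}
d(y):=\Lambda(Q(y))-y .
\end{equation}
Our basic regularity condition is that
\begin{equation}\label{eq:reg}
\lim_{y\to\infty}d(y)=0\quad\text{for some definable model }Q .
\end{equation}
Equivalently, $1-F(x)\sim G(x)$ as $x\uparrow q(\infty)$ for some definable $G$ tending to zero. Indeed, $-\log G$ is then continuous and increasing near $q(\infty)$, and it can be continued linearly to the left to give $H$.

Condition (\ref{eq:reg}) holds for the normal, lognormal, gamma, Weibull, Student, Burr, log-gamma and log-Pareto distributions with arbitrary parameters. More importantly, it holds whenever an exact tail asymptotic in closed form exists, however intractable $F$ itself may be. Examples are the maxima of Gaussian processes in \citet{Pickands}, the solutions of random recurrence equations in \citet{Goldie} and the Gaussian chaoses in \citet{HKP}.

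A definable model will be called \emph{admissible} if for some $k$,
\begin{equation}\label{eq:adm}
Q'(y)\ge y^{-k}\quad\text{for all large }y .
\end{equation}
This is a restriction only for finite endpoints, where it takes a familiar form.

\begin{proposition}\label{pro:adm}
A definable model with $Q(\infty)=\infty$ is admissible. If (\ref{eq:reg}) holds and $1<q(\infty)<\infty$, then $Q$ is admissible if and only if $\log q\in ERV$.
\end{proposition}
\begin{proof}
See Subsection \ref{sub:adm}.
\end{proof}

\section{Approximation and stability}\label{sec:stab}

Consider a definable family of models $(Q_b)_{b\in A}$, meaning that $A\subset\R^m$ and $(b,y)\mapsto Q_b(y)$ are definable. The error made by using $Q_b$ in place of $Q_a$, on the scale of (\ref{eq:err}), is described by
\[
D_{a,b}(y):=H_b(Q_a(y))-y\in(-\infty,\infty].
\]
Intermediate order statistics can ensure that $D_{a,b}$ is small on an interval $[\alpha L,L]$, with $L$ a fraction of $\log n$. We need it to be small up to a large multiple of $L$. Since (\ref{eq:reg}) provides no rate, no unbounded amplification of the error can be afforded.

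Call $a\in A$ \emph{stable} if for all $\alpha\in(0,1)$ and $T>1$, there is a $C>1$ such that
\begin{equation}\label{eq:stab}
\sup_{[\alpha L,L]}|D_{a,b}|\le\delta\quad\Longrightarrow\quad\sup_{[L,TL]}|D_{a,b}|\le C\delta
\end{equation}
for all $b\in A$ with $|b-a|\le1/C$, all $L\ge C$ and all $\delta\in(0,L/C^2]$.

\begin{theorem}\label{thm:stab}
Let $(Q_b)_{b\in A}$ be a definable family of admissible models, with $A\subset\R^m$ open. Then the points of $A$ which are not stable form a nowhere dense definable set. This set is $0$-definable if the family is.
\end{theorem}
\begin{proof}
See Subsection \ref{sub:stab}.
\end{proof}

No identifiability is assumed, and the constant $C$ does not depend on $L$. An exceptional set cannot be avoided: for $Q_b(y)=y+b^2\e^y$, the point $a=0$ is unstable, as seen by taking $b^2=\e^{-3L/2}$. However, an exceptional model belongs to a family with fewer parameters. Consequently, every admissible definable model is stable within a $0$-definable family which represents it with as few parameters as possible.

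\begin{remark}
Inequalities resembling (\ref{eq:stab}) are known for certain families of holomorphic functions on a fixed domain; see \citet{RY}. In Theorem \ref{thm:stab}, the interval moves to infinity and the functions need not be analytic. Analyticity by itself would not suffice either: for bounded analytic functions, extrapolation only preserves a fractional power of the relative accuracy \citep{DT,BDM}. The relative accuracy in (\ref{eq:stab}) is $\delta/L$, so such a loss would rule out (\ref{eq:goal}).
\end{remark}

\section{A universal high quantile estimator}\label{sec:est}

Let $\mathcal P$ be the space of probability distributions on $[-\infty,\infty]$ with the weak topology, which is compact and metrisable. We identify its elements with their distribution functions $G$, and define $\Lambda_G$ and $q_G$ as for $F$. The estimator is based on a list of hypotheses, which are subsets of $\mathcal P$ of two kinds.

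A hypothesis of the first kind has the form
\begin{equation}\label{eq:H1}
\bigl\{G:\ \exists\, b\in K\ \ \forall y>Y\quad|\Lambda_G(Q_b(y))-y|\le r(y)\bigr\}.
\end{equation}
Here $Y\in\mathbb N$, $K\subset\R^m$ is a compact box with rational vertices (a point if $m=0$), and $(Q_b)_{b\in K}$ is a $0$-definable family of models which is jointly continuous on $K\times(Y,\infty)$. The \emph{tolerance} $r$ is one of the functions
\begin{equation}\label{eq:tol}
cy^{-\rho}\quad(\rho>-1)\qquad\text{or}\qquad c\,\e^{-\rho y}\quad(\rho>0),
\end{equation}
with $c>0$ and $\rho$ rational.

Hypotheses of the second kind serve only to retain consistency under (\ref{eq:logGW}) when no formula applies. For rational $\theta'$ and $\eps>0$ and positive integers $Y$, $Y'$ and $k\ge4$, such a hypothesis consists of all $G$ for which $s:=\log q_G$ is finite on $(Y,\infty)$, $0\le s\le Y'$ on $(Y,4Y]$, and
\begin{equation}\label{eq:H2}
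\Bigl|s(\lambda y)-s(y)-\frac{h_{\theta'}(\lambda)}{h_{\theta'}(2)}\bigl(s(2y)-s(y)\bigr)\Bigr|\le\eps\bigl(s(2y)-s(y)\bigr)\qquad\forall y>Y,\ \lambda\in[1,k].
\end{equation}

There are countably many hypotheses; enumerate them in any order as $\mathcal H_1,\mathcal H_2,\dots$. Let $F_n$ be the empirical distribution function, and put
\[
\varrho(G_1,G_2):=\sup_{x\in\R}\bigl|\sqrt{1-G_1(x)}-\sqrt{1-G_2(x)}\bigr|,\qquad\varrho_n:=\frac{\log n}{\sqrt n}.
\]
Starting from the confidence band $\mathcal C_{n,0}:=\{G\in\mathcal P:\varrho(G,F_n)\le\varrho_n\}$, define for $i=1,\dots,n$
\begin{equation}\label{eq:sieve}
\mathcal C_{n,i}:=\begin{cases}\mathcal C_{n,i-1}\cap\mathcal H_i&\text{if this set is not empty,}\\ \mathcal C_{n,i-1}&\text{otherwise.}\end{cases}
\end{equation}
Let $\hat F_n$ be a measurable selection from $\mathcal C_{n,n}$ (see Lemma \ref{lem:select}), and let $\hat q_n:=q_{\hat F_n}$. The device of running through a countable list of closed hypotheses goes back to \citet{Cover} and \citet{DP}, and that of choosing a simple distribution within a confidence band appears in \citet{Donoho}. Neither device by itself gives control beyond the range of the sample; this comes from Theorem \ref{thm:stab}.

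\begin{theorem}\label{thm:main}
For every distribution function $F$, the following statements hold almost surely for all $T>1$. In (a)--(c), $d$ is the misfit to $F$ of an arbitrary admissible definable model.
\begin{itemize}
\item[(a)] If $d(y)\to0$, then $\Err_n(T)\to0$; that is,
\[
\sup_{\tau\in[1,T]}\left|\frac{1-F(\hat q_n(\tau\log n))}{n^{-\tau}}-1\right|\to0 .
\]
\item[(b)] If $d(y)=O(y^{-\rho})$ for a rational $\rho>-1$, then $\Err_n(T)=O((\log n)^{-\rho})$. The same is true with $o$ replacing $O$ in both places.
\item[(c)] If $d(y)=O(\e^{-\rho y})$ for some $\rho>0$, then $\Err_n(T)=O(n^{-\rho/(1+2\rho)+\eps})$ for every $\eps>0$.
\item[(d)] If $\log q\in ERV$, then $\Err_n(T)=o(\log n)$.
\end{itemize}
Statements (a)--(c) also hold with $\Err_n(T)$ replaced by the error in the estimated probabilities,
\[
\sup\Bigl\{\Bigl|\log\frac{1-\hat F_n(x)}{1-F(x)}\Bigr|:\ n^{-T}\le1-F(x)\le n^{-1}\Bigr\}.
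\]
\end{theorem}
\begin{proof}
See Subsection \ref{sub:main}.
\end{proof}

By Proposition \ref{pro:adm}, part (a) applies to every $F$ satisfying (\ref{eq:reg}) which has an infinite endpoint or a log-GW limit. If the tail of such an $F$ is itself definable, then (c) applies for every $\rho$, so
\[
\Err_n(T)=O(n^{-1/2+\eps})\quad\text{a.s.}\qquad\forall\eps>0 .
\]
This covers all four distributions in the simulations of \citet{dV}: the normal, the lognormal, the Burr and a Pareto-like distribution. For a gamma distribution with arbitrary shape, truncation of the asymptotic series of $1-F$ shows that (b) applies for every $\rho$. Non-positive values of $\rho$ accommodate lattice distributions. For example, $\Err_n(T)=O(1)$ for the geometric distribution, and $\Err_n(T)=O((\log n)^\eps)$ for the Poisson distribution.

\begin{remark}
Independence is only used to show that $\varrho(F_n,F)\le\varrho_n$ eventually. The proofs of (a), (b) and (d) also work with $\varrho_n=n^{-c}$ for any $c>0$, by taking the level $L$ in Subsection \ref{sub:main} to be a sufficiently small multiple of $\log n$. With this band, they apply to every dependent sequence for which $\varrho(F_n,F)\le n^{-c}$ eventually.
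\end{remark}

\section{Limits of extrapolation}\label{sec:limits}

Call a class of distribution functions \emph{estimable at} $(z_n)$ if there are statistics $\hat x_n=\hat x_n(X_1,\dots,X_n)$ such that $\Lambda(\hat x_n)-z_n\to0$ in probability for each $F$ in the class. No uniformity in $F$ is required. Asymptotic equivalence below refers to the right endpoint.

\begin{theorem}\label{thm:limits}
Let $Q$ be a definable model with inverse $H$, and let $\tau>1$.
\begin{itemize}
\item[(a)] If $Q$ is not admissible, then the class of all $F$ with $1-F(x)\sim c\,\e^{-H(x+b)}$ for some $b\in\R$ and $c>0$ is not estimable at $(\tau\log n)$.
\item[(b)] If $\limsup_{n\to\infty}z_n/\log n=\infty$, then the class of all $F$ with $1-F(x)\sim c\,\e^{-bH(x)}$ for some $b,c>0$ is not estimable at $(z_n)$.
\item[(c)] The class of all $F$ with
\begin{equation}\label{eq:analytic}
1-F(x)\sim c\exp\bigl(-x\varphi(1/\log x)\bigr)
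\end{equation}
for some $c>0$ and some $\varphi$ which is real analytic and positive near $0$ is not estimable at $(\tau\log n)$.
\end{itemize}
\end{theorem}
\begin{proof}
See Subsection \ref{sub:limits}.
\end{proof}

Part (a), Theorem \ref{thm:main}(a) and Proposition \ref{pro:adm} give a dichotomy for tails satisfying (\ref{eq:reg}) with a finite endpoint. If the log-GW limit holds, then (\ref{eq:goal}) is attained without knowing the formula. If it fails, then (\ref{eq:goal}) cannot be guaranteed even when the formula is known up to a shift and a constant factor.

Part (b) shows that the probabilities $n^{-\tau}$ singled out in \citet{dV} form exactly the range which can be reached under (\ref{eq:reg}).

Part (c) concerns the dictionary. The tails (\ref{eq:analytic}) have a Weibull tail limit, and they become definable if all restricted analytic functions are added to $\exp$. That dictionary is o-minimal \citep{vdDM}, so countability cannot be dropped. Nor can o-minimality: from $\exp$ and the sine on $\R$, every Borel function is definable (\citealp{Kechris}, 37.6).

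Finally, the orders in Theorem \ref{thm:main}(b) for $\rho\ge0$, and the exponent in (c), match minimax lower bounds for a model known up to two constants. The argument is of the type used by \citet{HW}, who found the exponent $\rho/(1+2\rho)$ for Pareto tails.

\begin{proposition}\label{pro:rates}
Let $Q$ be a model and $\tau>1$. Let either $r(y)=y^{-\rho}$ and $t_n=(\log n)^{-\rho}$ with $\rho\ge0$, or $r(y)=\e^{-\rho y}$ and $t_n=n^{-\rho/(1+2\rho)}$ with $\rho>0$. Let $\mathcal F$ consist of all $F$ to which some model $y\mapsto Q(b_1y+b_2)$ has a misfit with $|d|\le r$ on $[1,\infty)$. Then for some $c>0$ and all large $n$,
\[
\inf_{\hat x_n}\sup_{F\in\mathcal F}P_F\bigl(|\Lambda(\hat x_n)-\tau\log n|\ge ct_n\bigr)\ge c .
\]
\end{proposition}
\begin{proof}
See Subsection \ref{sub:rates}.
\end{proof}

\section{Discussion}

Convergence of the ratio of actual to prescribed probability is usually obtained by choosing a tail model and assuming that it is approached sufficiently fast. By Theorem \ref{thm:main}, neither step is necessary in principle. It is enough that the tail has a closed-form asymptotic expression and is not too light at a finite endpoint. The tolerance with which such an expression describes the intermediate quantiles is then inherited by the very high quantiles, up to a constant factor.

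The estimator (\ref{eq:sieve}) establishes what can be achieved, and is not meant for computation. The sample size from which its guarantees take effect depends on $F$ and on the enumeration. Some dependence on $F$ is inevitable, because (\ref{eq:reg}) says nothing about any fixed quantile.

For practice, Theorem \ref{thm:stab} may be the more useful result. It applies to any admissible extension of the log-GW tail by finitely many definable terms, including terms with unknown exponents. Near a generic parameter, a close fit on an interval of intermediate quantiles is all that is needed, even if individual parameters are poorly determined. The proof does not provide a value for $C$ in (\ref{eq:stab}). Finding such values for specific families would be a natural next step.

\section{Proofs and lemmas}

We use the following standard consequences of o-minimality; see \citet{vdD}, Chapters 3, 4, 6 and 7.
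\begin{itemize}
\item \emph{Monotonicity.} A definable function of one variable is piecewise $C^1$ and monotone, with finitely many pieces. In particular, it has an eventual sign and a limit in $[-\infty,\infty]$ at infinity.
\item \emph{Cell decomposition.} Given finitely many definable sets and functions, $\R^k$ has a finite cylindrical partition into $C^1$ cells, compatible with the sets, on each of which the functions are $C^1$. The cells can be taken $0$-definable if the data are. A cell which is not open is mapped injectively by a projection onto fewer coordinates. A definable set with empty interior is nowhere dense, and so is the boundary of any definable set.
\item \emph{Definable choice.} A definable family of non-empty sets has a definable selection.
\end{itemize}

\subsection{Proof of Proposition \ref{pro:adm}}\label{sub:adm}

If $Q$ is not admissible, then eventually $Q'(y)<y^{-2}$ by monotonicity, so $Q(\infty)<\infty$.

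Under (\ref{eq:reg}), $q(y)=Q(y+o(1))$. Let $1<Q(\infty)<\infty$ and $S:=\log Q$, so $S'\sim Q'/Q(\infty)$. Since $S'$ is integrable at infinity, $yS''(y)/S'(y)$ has a limit $\theta-1\in[-\infty,-1]$. This is also the limit of $\log S'(y)/\log y$, so $\theta$ is finite if and only if $Q$ is admissible. If $\theta$ is finite, then $S'$ is regularly varying with index $\theta-1$, and (\ref{eq:logGW}) follows by integration with $g(y)=yS'(y)$. If $\theta=-\infty$, then $S'$ is eventually decreasing, and
\[
\frac{\log q(4y)-\log q(2y)}{\log q(2y)-\log q(y)}\le\frac{S(4.2y)-S(1.8y)}{S(1.4y)-S(1.2y)}\le12\,\frac{S'(1.8y)}{S'(1.4y)}\to0 .
\]
Under (\ref{eq:logGW}), the left-hand side would have a positive limit. \qed

\subsection{Proof of Theorem \ref{thm:stab}}\label{sub:stab}

The inequality $|D_{a,b}(y)|\le\delta$ means that $Q_b(y-\delta)\le Q_a(y)\le Q_b(y+\delta)$. Stability is therefore expressed using only the family and quantifiers over real variables, which gives the assertions on definability. The case $m=0$ is trivial. For $m\ge1$, suppose that the unstable points contain an open ball $B$. We will repeatedly replace $B$ by a smaller ball, not necessarily concentric, and arrive at a contradiction.

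\medskip\noindent\emph{Step 1: a uniform form of instability.}
Let $a$ be unstable, and take $\alpha$ and $T$ for which (\ref{eq:stab}) fails for every $C>1$. For each $C$, take $b$, $L$ and $\delta$ which violate it. As $D_{a,b}$ is a continuous map into $(-\infty,\infty]$, there is a $z\in[L,TL]$ with $|D_{a,b}(z)|=C\delta\le z/C$. Along a sequence $C\to\infty$, the sign $\sigma$ of $D_{a,b}(z)$ is constant and $z/L$ converges. Hence there are rationals $0<u_-<u_+<1$ such that eventually $[u_-z,u_+z]\subset[\alpha L,L]$.

It follows that for every $\eps>0$, there are arbitrarily large $z$ for which some $b\in A$ satisfies
\begin{equation}\label{eq:jump}
|b-a|\le\eps,\qquad0<\sigma D_{a,b}(z)\le\eps z,\qquad\sup_{[u_-z,u_+z]}|D_{a,b}|\le\eps|D_{a,b}(z)| .
\end{equation}
For fixed $(u_-,u_+,\sigma)$, this is a definable property of $a$. By Lemma \ref{lem:shrink}(a), we may assume that the same triple serves for all $a\in B$.

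For given $a$ and $\eps$, the set of $z$ for which (\ref{eq:jump}) has a solution $b$ is definable and unbounded above. Let $\zeta(a,\eps)$ be the least number $\zeta\ge1$ such that this set contains $(\zeta,\infty)$. By Lemma \ref{lem:shrink}(b), applied in the variable $1/\eps$, we may assume that $\zeta$ is continuous on $B\times(0,\eps_0)$ for some $\eps_0>0$. Passing to a relatively compact ball, we obtain
\begin{equation}\label{eq:zeta}
\sup_{a\in B}\zeta(a,\eps)<\infty\qquad\forall\eps\in(0,\eps_0).
\end{equation}

\medskip\noindent\emph{Step 2: linearisation.}
By Lemma \ref{lem:shrink}(b), we may assume that $(b,y)\mapsto Q_b(y)$ is $C^1$ with $Q_b'(y)>0$ on $B\times(Y,\infty)$. There, put
\[
e_{b,i}(y):=\frac{\partial Q_b(y)/\partial b_i}{Q_b'(y)}=-\frac{\partial H_b}{\partial b_i}(Q_b(y)),\qquad i=1,\dots,m .
\]
After shrinking $B$, each of these functions is bounded by a power of $y$ at infinity. To see this, we may assume that $Q_b(\infty)$ is either infinite for all $b\in B$, or finite and $C^1$ on $B$. In the first case, Lemma \ref{lem:shrink}(c) applied to $1/\max(H_b(x),1)$ gives $|e_{b,i}(y)|\le y^2$ for large $y$. In the second case, it can be applied to $Q_b(\infty)-Q_b(y)$. This gives $\partial Q_b(y)/\partial b_i=O(1)$, and the claim follows from (\ref{eq:adm}).

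Let $J:=m^2$ and $u_0:=1$, and fix distinct $u_1,\dots,u_J\in(u_-,u_+)$. By Lemma \ref{lem:linear}, there is for each $b\in B$ an integer $C$ such that for all $z\ge C$ and all $y_0,\dots,y_J$ with $|y_j-u_jz|\le z/C$, we have $y_j>Y$ and
\begin{equation}\label{eq:lin}
\Bigl|\sum_iv_ie_{b,i}(y_0)\Bigr|\le C\max_{1\le j\le J}\Bigl|\sum_iv_ie_{b,i}(y_j)\Bigr|\qquad\forall v\in\R^m .
\end{equation}
For fixed $C$, this is a definable property of $b$. By Lemma \ref{lem:shrink}(a), we may assume that one $C$ serves for all $b\in B$.

From here on, $B$ and $C$ are fixed. Let $a_0$ be the centre of $B$. For $z\ge C$ and $j=0,\dots,J$, put
\[
\psi_j(b):=H_b(Q_{a_0}(u_jz)),\qquad B_z:=\{b\in B:\ |\psi_j(b)-u_jz|<z/C\ \text{ for }j=0,\dots,J\},
\]
where the dependence of $\psi_j$ on $z$ is suppressed. By the implicit function theorem, $B_z$ is open and $\psi_j$ is $C^1$ on $B_z$, with $\partial\psi_j/\partial b_i=-e_{b,i}(\psi_j(b))$. So by (\ref{eq:lin}),
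\begin{equation}\label{eq:diff}
|v\cdot\nabla\psi_0(b)|\le C\sum_{j=1}^J|v\cdot\nabla\psi_j(b)|\qquad\forall b\in B_z,\ v\in\R^m .
\end{equation}

\medskip\noindent\emph{Step 3: a bound on the number of conflicting extrapolations.}
Put $\eps_1:=1/(3CJ)$. Say that $b,b'\in B_z$ \emph{conflict} if $\psi_0(b)\ne\psi_0(b')$ and
\[
|\psi_j(b)-\psi_j(b')|\le\eps_1|\psi_0(b)-\psi_0(b')|,\qquad j=1,\dots,J .
\]
We claim that there is an $M$, independent of $z$, such that $B_z$ does not contain $M$ pairwise conflicting points. The argument is an elementary substitute for a decomposition into quasi-convex pieces as in \citet{Kurdyka}.

For $p\in B_z$, let $I_{z,p}$ be the set of values $\psi_0(b)-\psi_0(p)$ taken by the points $b\in B_z$ which conflict with $p$. For $s\in I_{z,p}$, choose such a point $b(s)$ with value $s$, definably in $(z,p,s)$. By cell decomposition in these variables, there is an $N$, independent of $(z,p)$, with the following property: $I_{z,p}$ is a union of at most $N$ pieces, each a point or an open interval on which $b(\cdot)$ is $C^1$ and all $\psi_j(b(\cdot))$ are monotone. If $s$ and $s'$ are in the same piece, then integration of (\ref{eq:diff}) along $b(\cdot)$ gives
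\[
|s-s'|\le C\sum_{j=1}^J|\psi_j(b(s))-\psi_j(b(s'))|\le CJ\eps_1(|s|+|s'|)=\tfrac13(|s|+|s'|),
\]
and therefore
\begin{equation}\label{eq:ratio}
|s|\le2|s'| .
\end{equation}

Now suppose that $B_z$ contains $M:=2\cdot5^N$ pairwise conflicting points, and let $Z_0\subset\R$ be the set of their $\psi_0$-values. By repeatedly dividing the convex hull into five equal parts, we find sets $Z_0\supset Z_1\supset\dots\supset Z_N$ such that $Z_i$ has at least $2\cdot5^{N-i}$ elements, and their diameters satisfy $0<\ell_{i+1}\le\ell_i/5$. Let $p$ be one of the given points with $\psi_0(p)\in Z_N$. Each $Z_i$ has an element at a distance between $\ell_i/2$ and $\ell_i$ from $\psi_0(p)$. So there are $s_0,\dots,s_N\in I_{z,p}$ with $|s_i|\ge\frac52|s_{i+1}|>0$. Two of these lie in the same piece, contradicting (\ref{eq:ratio}). This proves the claim.

\medskip\noindent\emph{Step 4: iteration of the instability.}
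Take $\kappa\in(0,\min(1/C,1/2))$ so small that for $j=1,\dots,J$,
\begin{equation}\label{eq:window}
|z'-z|\le\kappa z\ \text{ and }\ |y-u_jz|\le\kappa z\quad\Longrightarrow\quad y\in[u_-z',u_+z'] .
\end{equation}
Next, take $\eps\in(0,\min(\eps_0,\eps_1))$ such that $2M\eps\le\kappa$ and $M\eps$ is less than the radius of $B$. Finally, using (\ref{eq:zeta}), take $z\ge C$ with $z/2>\sup_{a\in B}\zeta(a,\eps)$.

Starting from $a_0$, we construct $a_1,\dots,a_{M-1}$ such that
\begin{equation}\label{eq:chain}
|a_k-a_0|\le k\eps,\qquad|\psi_j(a_k)-u_jz|\le2k\eps z\quad(j=0,\dots,J).
\end{equation}
These bounds hold for $k=0$, and they imply $a_k\in B_z$. Given $a_k$, the number $z_k:=\psi_0(a_k)$ lies in $[z/2,2z]$, so it exceeds $\zeta(a_k,\eps)$. Let $a_{k+1}$ be a solution $b$ of (\ref{eq:jump}) with $(a_k,z_k)$ in place of $(a,z)$. We have
\[
D_{a_k,a_{k+1}}(\psi_j(a_k))=\psi_j(a_{k+1})-\psi_j(a_k),
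\]
and $\psi_j(a_k)\in[u_-z_k,u_+z_k]$ for $j\ge1$ by (\ref{eq:window}). Therefore,
\begin{gather*}
0<\sigma\bigl(\psi_0(a_{k+1})-\psi_0(a_k)\bigr)\le2\eps z,\\
|\psi_j(a_{k+1})-\psi_j(a_k)|\le\eps\,\sigma\bigl(\psi_0(a_{k+1})-\psi_0(a_k)\bigr),\qquad j=1,\dots,J .
\end{gather*}
This gives (\ref{eq:chain}) for $k+1$. Since the sign $\sigma$ is the same at every step, summation of these inequalities shows that $a_0,\dots,a_{M-1}$ conflict pairwise. This contradicts Step 3. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{sub:main}

We work on the event of probability one from Lemma \ref{lem:select}, and write $\hat\Lambda_n:=\Lambda_{\hat F_n}$.

\medskip\noindent\emph{A stable representation.}
Let $Q$ be an admissible definable model. Write $Q=Q_a$ for a $0$-definable function $(b,y)\mapsto Q_b(y)$ on $\R^m\times\R$ and some $a\in\R^m$, with $m$ as small as possible. Then $a$ lies in no $0$-definable set with empty interior. Otherwise, it would lie in a $0$-definable cell which is not open, and composition with the inverse of a coordinate projection would reduce $m$. Applying this to boundaries shows that every $0$-definable set containing $a$ is a neighbourhood of $a$.

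The set of $b$ for which $Q_b$ is an admissible model is $0$-definable, since $y^{-k}=\exp(-k\log y)$. So its interior $A$ contains $a$, and by Theorem \ref{thm:stab}, $a$ is stable in $(Q_b)_{b\in A}$. Furthermore, consider the points having a neighbourhood $W$ such that the family is jointly continuous on $W\times(Y,\infty)$ for some $Y$. They form a $0$-definable set, which is dense by Lemma \ref{lem:shrink}(b), and which therefore contains $a$. If $m=0$, all of this is trivial.

\medskip\noindent\emph{The basic bound.}
Fix $\alpha,\beta\in(0,1)$ and $T>1$, and put $L:=\beta\log n$. Let $C$ be the constant in (\ref{eq:stab}) at $a$ for the pair $(\alpha,2T/\beta)$. Choose a compact rational box $K\subset A$ containing $a$, on which $|b-a|\le1/C$, and such that the family is jointly continuous on $K\times(Y,\infty)$ for large $Y$.

Let $r$ be any tolerance (\ref{eq:tol}) with $|d|\le r$ eventually. For large $Y$, the hypothesis (\ref{eq:H1}) contains $F$. By Lemma \ref{lem:select}, it contains $\hat F_n$ for large $n$, with a parameter $b=b_n\in K$. Let $r_n$ be the maximum of $r$ on $I_n:=[\alpha^2L,3T\log n]$. Then $0<r_n=o(\log n)$, and for large $n$,
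\begin{equation}\label{eq:both}
|\Lambda(Q_a(y))-y|\le r_n,\qquad|\hat\Lambda_n(Q_b(y))-y|\le r_n\qquad\forall y\in I_n .
\end{equation}

Let $y\in[\alpha L,L]$ and $x=Q_a(y)$. Since $\varrho(\hat F_n,F)\le2\varrho_n$ and $\Lambda(x)\le L+r_n$, we have for large $n$
\[
|\hat\Lambda_n(x)-\Lambda(x)|\le\xi_n:=8\varrho_n\e^{(L+r_n)/2}=n^{-(1-\beta)/2+o(1)} .
\]
Put $\delta_n:=3r_n+\xi_n=o(\log n)$. By (\ref{eq:both}),
\[
\hat\Lambda_n(Q_b(y-\delta_n))<\hat\Lambda_n(x)<\hat\Lambda_n(Q_b(y+\delta_n)),
\]
so $|D_{a,b}|\le\delta_n$ on $[\alpha L,L]$. By stability, $|D_{a,b}|\le C\delta_n$ on $[L,2T\log n]$ for large $n$. Using (\ref{eq:both}) at the point $y+D_{a,b}(y)\in I_n$, we find
\begin{equation}\label{eq:far}
|\hat\Lambda_n(Q_a(y))-y|\le C\delta_n+r_n<(C+1)\delta_n\qquad\forall y\in[L,2T\log n].
\end{equation}
For $z\in[\log n,T\log n]$, it follows that $\hat q_n(z)$ lies between $Q_a(z-(C+1)\delta_n)$ and $Q_a(z+(C+1)\delta_n)$. By the first bound in (\ref{eq:both}), eventually
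\begin{equation}\label{eq:basic}
\Err_n(T)\le(C+2)(3r_n+\xi_n).
\end{equation}
Every $x$ with $\log n\le\Lambda(x)\le T\log n$ equals $Q_a(y)$ for some $y\in[L,2T\log n]$. So by (\ref{eq:both}) and (\ref{eq:far}), the same bound holds for the error in the estimated probabilities. Note that $C$ does not depend on $r$.

\medskip\noindent\emph{Proof of (a)--(c).}
For (b), take $\alpha=\beta=\frac12$ and $r(y)=cy^{-\rho}$ in (\ref{eq:basic}). This gives $\limsup_n(\log n)^\rho\Err_n(T)\le C'c$, with $C'$ independent of $c$. If $d(y)=o(y^{-\rho})$, then $c$ can be taken arbitrarily small. Part (a) is the case $\rho=0$ of this statement.

For (c), take $\beta=1/(1+2\rho)$ and $r(y)=\e^{-\rho'y}$ with a rational $\rho'\in(0,\rho)$. Then $r_n=n^{-\alpha^2\rho'/(1+2\rho)}$ and $\xi_n=n^{-\rho/(1+2\rho)+o(1)}$. It remains to choose $\alpha$ close to $1$ and $\rho'$ close to $\rho$.

\medskip\noindent\emph{Proof of (d).}
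Convergence in (\ref{eq:logGW}) is locally uniform. Fix an integer $k\ge4T$ and a rational $\eps>0$. Choose a rational $\theta'$ such that $h_{\theta'}/h_{\theta'}(2)$ is within $\eps/2$ of $h_\theta/h_\theta(2)$ on $[1,k]$. For suitable $Y$ and $Y'$, the corresponding hypothesis (\ref{eq:H2}) contains $F$, and hence eventually $\hat F_n$.

Let $L:=\frac14\log n$. From $\varrho(\hat F_n,F)\le2\varrho_n$, we get $q(y-1)\le\hat q_n(y)\le q(y+1)$ for $y\in\{L,2L\}$ and large $n$. At these two points, therefore, $\log\hat q_n(y)=\log q(y)+o(g(L))$. Inserting this in (\ref{eq:H2}) for $\hat F_n$ at $y=L$ yields
\[
\limsup_{n\to\infty}\sup_{\lambda\in[1,k]}\left|\frac{\log\hat q_n(\lambda L)-\log q(L)}{g(L)}-h_\theta(\lambda)\right|\le2\eps h_\theta(2).
\]
As $\eps$ is arbitrary, the left-hand side is zero. Since $h_\theta$ is strictly increasing, (\ref{eq:logGW}) shows that for each $\eta\in(0,1)$, eventually
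\[
q((\lambda-\eta)L)<\hat q_n(\lambda L)<q((\lambda+\eta)L)\qquad\forall\lambda\in[1,k].
\]
Hence $\Err_n(T)\le\eta L$ eventually. \qed

\subsection{Proof of Theorem \ref{thm:limits}}\label{sub:limits}

In each case, we verify condition (\ref{eq:perturb}) of Lemma \ref{lem:diag}.

(a) Take $H_b(x):=H(x+b)$ for $|b|\le1$, $z_n:=\tau\log n$ and $1<\sigma<\tau'<\tau$. As $Q$ is not admissible, $yQ''(y)/Q'(y)\to-\infty$. So $Q'$ eventually decreases to zero, and
\[
\Delta_n:=3Q'(\tau'\log n)=o\bigl(Q'(\sigma\log n+\eps)\bigr).
\]
Let $b':=b+\Delta_n$. For large $n$, we have $Q(y+\eps)-Q(y)\ge\Delta_n$ for all $y\in[0,\sigma\log n]$, and $Q(y+3)-Q(y)\le\Delta_n$ for all $y\ge\tau'\log n$. This gives (\ref{eq:perturb}).

(b) Take $H_b:=bH$ for $|b-1|\le\frac12$, and $\sigma:=2$. Along a subsequence on which $z_n/\log n\to\infty$, (\ref{eq:perturb}) holds with $b':=b(1+4/z_n)$.

(c) Consider the real Banach space of bounded holomorphic functions on $\{|s|<2\}$ which are real for real $s$, with the supremum norm. For $\|\varphi-1\|\le\frac14$, put
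\[
H_\varphi(x):=x\,\varphi\bigl(1/\log\max(x,\e)\bigr).
\]
By Cauchy's estimate, $|\varphi'|\le\frac14$ on $[0,1]$. So $H_\varphi'\ge\frac12$ for $x\ne\e$, and $H_\varphi$ is the inverse of a model. Let $z_n:=\tau\log n$ and $1<\sigma<\tau$. For $t\ge0$, the Laguerre polynomial $\mathcal L_k(t)=\sum_{j=0}^k\binom kj(-t)^j/j!$ satisfies $|\mathcal L_k(t)|\le\e^{t/2}$ (\citealp{Szego}, (7.21.3)), and clearly $\mathcal L_k(-t)\ge kt$.

Given $\varphi$ and $\eps$, fix $k$ with $\eps k\log(\tau/\sigma)>3$. Define $\ell=\ell_n$ by $H_\varphi(\e^\ell)=\sigma\log n$, and perturb $\varphi$ by the polynomial
\[
p_n(s):=\eps\,\e^{-\ell}\mathcal L_k\bigl(\ell(\ell s-1)\bigr),\qquad\|p_n\|=O(\ell^{2k}\e^{-\ell})\to0 .
\]
On $[0,\e^{\ell/2}]$, we have $|H_{\varphi+p_n}-H_\varphi|\le\e^{\ell/2}\|p_n\|\to0$. For $x=\e^{\ell-t}$ with $t\le\ell/2$,
\[
H_{\varphi+p_n}(x)-H_\varphi(x)=\eps\,\e^{-t}\mathcal L_k\Bigl(\frac{\ell t}{\ell-t}\Bigr).
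\]
If $0\le t\le\ell/2$, the argument of $\mathcal L_k$ is in $[0,2t]$, so this difference is at most $\eps$ in absolute value. On the set where $|H_\varphi-z_n|\le2$, we have $t\to-\log(\tau/\sigma)$ uniformly, because $H_\varphi(x)\sim\varphi(0)x$. There, the difference converges uniformly to a limit exceeding $3$. This gives (\ref{eq:perturb}). \qed

\subsection{Proof of Proposition \ref{pro:rates}}\label{sub:rates}

In the first case, let $v:=\log n$ and $\eta:=v^{-1-\rho}$. In the second, let $v:=(\log n)/(1+2\rho)$ and $\eta:=\rho\e^{-\rho v}$. Define $F_0$ and $F_1$ by
\[
\Lambda_0:=H_+,\qquad\Lambda_1:=H_++\eta(H-v)_+ .
\]
On $[1,\infty)$, the misfit of $Q$ to $F_0$ vanishes. The misfit of $y\mapsto Q((y+\eta v)/(1+\eta))$ to $F_1$ equals $\eta(v-y)_+/(1+\eta)\le r(y)$. So $F_0,F_1\in\mathcal F$.

The Kullback--Leibler divergence between the two laws of the sample is $n\e^{-v}(\eta-\log(1+\eta))\le n\e^{-v}\eta^2/2$, which is bounded. Hence the sum of the error probabilities of any test between them is bounded away from zero (\citealp{Tsybakov}, Theorem 2.2). If $|\Lambda_0(x)-\tau\log n|\le1$, then
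\[
\Lambda_1(x)-\Lambda_0(x)\ge\eta\bigl((\tau-1)\log n-1\bigr)\ge2ct_n
\]
for small $c$ and large $n$. So the events $\{|\Lambda_i(\hat x_n)-\tau\log n|<ct_n\}$, $i=0,1$, are disjoint, and the result follows. \qed

\subsection{Lemmas}

\begin{lemma}\label{lem:shrink}
Let $B\subset\R^m$ be an open ball. By a \emph{cylinder}, we mean a set $B'\times(Y,\infty)$ with $B'\subset B$ an open ball.
\begin{itemize}
\item[(a)] If countably many definable subsets of $B$ cover $B$, then one of them contains a ball.
\item[(b)] A definable function on $B\times(0,\infty)$ is $C^1$ on some cylinder. A definable subset of $B\times\R$ whose fibre over each $b\in B$ is unbounded above contains a cylinder.
\item[(c)] If $f$ is definable on $B\times(0,\infty)$ and $f(b,y)\to0$ as $y\to\infty$ for each $b\in B$, then $|\partial f/\partial b_i|\le1$ for all $i$ on some cylinder.
\end{itemize}
\end{lemma}
\begin{proof}
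Part (a) follows from Baire's theorem, since a definable set with empty interior is nowhere dense.

For (b), take a cell decomposition adapted to the function or the set, and consider the uppermost cell over an open cell contained in $B$. Its lower boundary is continuous or $-\infty$, so it contains a cylinder.

For (c), the same argument gives a cylinder on which $f$ is $C^1$ and, for each $i$, one of the alternatives $\partial f/\partial b_i>1$, $\partial f/\partial b_i<-1$ and $|\partial f/\partial b_i|\le1$ holds throughout. Either of the first two would give $|f(b,y)-f(b',y)|\ge|b-b'|$ for all large $y$, for two fixed points which differ in the $i$-th coordinate only. This is impossible, as both terms tend to zero.
\end{proof}

\begin{lemma}\label{lem:linear}
Let $e_1,\dots,e_m$ be definable functions on a half-line, each bounded in absolute value by a power of $y$ as $y\to\infty$. Let $J=m^2$ and $u_0=1$, and let $u_1,\dots,u_J\in(0,1)$ be distinct. Then for all sufficiently large $C$,
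\[
|e(y_0)|\le C\max_{1\le j\le J}|e(y_j)|
\]
for every linear combination $e$ of $e_1,\dots,e_m$, every $z\ge C$ and all $y_0,\dots,y_J$ with $|y_j-u_jz|\le z/C$.
\end{lemma}
\begin{proof}
Write $\partial:=y\,d/dy$. Call an eventually non-zero definable function $f$ \emph{moderate} if $\partial f/f$ has a finite limit at infinity. The limit always exists in $[-\infty,\infty]$, so this is equivalent to $\log|f(y)|=O(\log y)$.

\medskip\noindent\emph{Spaces of moderate functions.}
Let $W$ be spanned by moderate functions $g_1,\dots,g_l$ with $g_i=o(g_{i+1})$. We first show that there are definable functions $w_1,\dots,w_l$ with finite limits such that on some half-line,
\begin{equation}\label{eq:ode}
(\partial-w_l)\cdots(\partial-w_1)g=0\qquad\forall g\in W .
\end{equation}
This is a factorisation in the manner of \citet{Polya}. Take $w_1:=\partial g_1/g_1$. For $i\ge2$, we have $(\partial-w_1)g_i=g_1\partial f_i$, where $f_i:=g_i/g_1$ is moderate and $|f_i|\to\infty$. Now $|\partial f_i|=O(|f_i|)$, and eventually $|\partial f_i|\ge1/y$, since otherwise $f_i$ would be bounded. So $g_1\partial f_i$ is moderate. The ratio $\partial f_i/\partial f_{i+1}$ has a limit, which is zero by l'H\^opital's rule. Thus (\ref{eq:ode}) follows by induction on $l$.

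Next, let $z_n\to\infty$ and $g^{(n)}\in W\setminus\{0\}$. We claim that along a subsequence, there are $A_n>0$ such that
\begin{equation}\label{eq:compact}
g^{(n)}(uz_n)/A_n\to p(u)\quad\text{locally uniformly in }u>0,
\end{equation}
where $p$ is continuous and has at most $l-1$ zeros. Put $\phi_1:=g^{(n)}$ and $\phi_{i+1}:=(\partial-w_i)\phi_i$. The vector $(\phi_1,\dots,\phi_l)$ is a non-zero solution of the system $\partial\phi_i=w_i\phi_i+\phi_{i+1}$, with $\phi_{l+1}=0$. Let $A_n$ be its norm at $z_n$. In the variable $\log u$, with $y=uz_n$, the coefficients of this system converge locally uniformly to constants. Along a subsequence, the normalised initial values at $u=1$ converge too. So the normalised solutions converge to a non-zero solution of the limiting system. Its first component $p$ determines the others, so $p\not\equiv0$. Moreover, $\prod_i(u\,d/du-w_i(\infty))\,p=0$. By Rolle's theorem and induction on $l$, $p$ has at most $l-1$ zeros.

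\medskip\noindent\emph{The general case.}
Restrict to a half-line on which every eventually vanishing combination of $e_1,\dots,e_m$ vanishes identically, and let $V$ be their span; we may assume $V\ne\{0\}$. The ratio of any two non-zero elements of $V$ has a limit in $[-\infty,\infty]$. By elimination, $V$ therefore has a basis of eventually positive functions, each of which is $o$ of the next. Group this basis into classes, two elements being in the same class if their ratio is moderate. Choose a member $E_k$ of the $k$-th class. Then $V=\bigoplus_kE_kW_k$, where each $W_k$ is a space of the type just considered. Furthermore,
\begin{equation}\label{eq:blocks}
\partial\log E_k\ \text{ is eventually bounded above},\qquad|\partial\log(E_k/E_{k'})|\to\infty\quad(k\ne k').
\end{equation}
The first property follows from the polynomial bound on $E_k$.

Suppose that the lemma fails. Then there are $z_n\to\infty$, points $y_{j,n}$ with $y_{j,n}/z_n\to u_j$, and functions $e^{(n)}=\sum_kE_kg_k^{(n)}$ with $g_k^{(n)}\in W_k$, such that
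\begin{equation}\label{eq:fail}
|e^{(n)}(y_{0,n})|>n\max_{j\ge1}|e^{(n)}(y_{j,n})| .
\end{equation}
Pass to a subsequence on which the set of $k$ with $g_k^{(n)}\ne0$ is constant, and discard the other $k$. We may assume that (\ref{eq:compact}) holds for each remaining $k$, with constants $A_{k,n}$ and limit $p_k$. Putting $\omega_{k,n}(j):=A_{k,n}E_k(y_{j,n})$, we have
\[
e^{(n)}(y_{j,n})=\sum_k\omega_{k,n}(j)\bigl(p_k(u_j)+o(1)\bigr).
\]
We may also assume that all ratios $\omega_{k,n}(j)/\omega_{k',n}(j)$ converge in $[0,\infty]$. By the second part of (\ref{eq:blocks}), for each pair $k\ne k'$ the limit is in $(0,\infty)$ for at most one $j$. The functions $p_k$ have at most $m-1$ zeros in total. As $\binom m2+m-1<J$, there is a $j\ge1$ for which no $p_k(u_j)$ vanishes and one of the weights $\omega_{k,n}(j)$ dominates all others. For this $j$,
\[
\max_k\omega_{k,n}(j)=O\bigl(|e^{(n)}(y_{j,n})|\bigr).
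\]
Since $y_{0,n}/y_{j,n}\to1/u_j>1$, the first part of (\ref{eq:blocks}) gives $\omega_{k,n}(0)=O(\omega_{k,n}(j))$ for every $k$. Hence $e^{(n)}(y_{0,n})=O(|e^{(n)}(y_{j,n})|)$, contradicting (\ref{eq:fail}).
\end{proof}

\begin{lemma}\label{lem:select}
The estimator $\hat F_n\in\mathcal C_{n,n}$ can be chosen as a Borel function of the sample. Almost surely, $\varrho(\hat F_n,F)\le2\varrho_n$ for all large $n$, and each hypothesis containing $F$ contains $\hat F_n$ for all large $n$.
\end{lemma}
\begin{proof}
We first show that the hypotheses are closed. Let $G_l\to G$, with $G_l$ in the set (\ref{eq:H1}) with parameter $b_l$. We may assume that $b_l\to b\in K$. Then $G_l(Q_{b_l}(y))\to G(Q_b(y))$ for all but countably many $y>Y$. So $G$ satisfies the required bound for these $y$, and by right-continuity for all $y>Y$.

For a hypothesis of the second kind, (\ref{eq:H2}) with $\lambda=4$ bounds $s(4y)-s(2y)$ by a constant times $s(2y)-s(y)$. So for each $y>Y$, $s(y)$ is bounded uniformly over the hypothesis. Weak convergence implies convergence of the quantile functions at continuity points. The defining inequalities therefore pass to the limit, first at such points and then everywhere by left-continuity.

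The function $\varrho$ is jointly lower semicontinuous on $\mathcal P\times\mathcal P$, since the supremum may be restricted to common continuity points. Hence for each $I\subset\{1,\dots,n\}$, the map from the sample to the subset $\mathcal C_{n,0}\cap\bigcap_{i\in I}\mathcal H_i$ of the compact space $\mathcal P$ has a closed graph. The samples for which this subset is not empty form a closed set, on which there is a Borel selection (\citealp{Kechris}, 12.13). These finitely many closed sets determine which hypotheses are accepted in (\ref{eq:sieve}), so $\hat F_n$ can be chosen Borel.

Let $N_p$ be the number of values below $p$ among $n$ independent uniform random variables. The Kullback--Leibler divergence between Bernoulli laws with means $p'$ and $p$ is at least $(\sqrt{p'}-\sqrt p)^2$. So by Chernoff's bound,
\[
P\bigl(|\sqrt{N_p/n}-\sqrt p\,|\ge t\bigr)\le2\e^{-nt^2}.
\]
Apply this with $t=\varrho_n/2$ at $p=0,1/n,\dots,1$. By monotonicity, extension to all $p\in[0,1]$ adds at most $n^{-1/2}$ to the deviation. The quantile transformation and the Borel--Cantelli lemma now show that almost surely, $F\in\mathcal C_{n,0}$ for all large $n$. For such $n$, every element of $\mathcal C_{n,0}$ is within $2\varrho_n$ of $F$.

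Fix $i$. A closed set which does not contain $F$ has positive $\varrho$-distance from $F$. So for large $n$, $\mathcal C_{n,0}$ is disjoint from each $\mathcal H_j$ with $j\le i$ and $F\notin\mathcal H_j$. By induction on $j\le i$, we then have $F\in\mathcal C_{n,j}$, and $\mathcal C_{n,j}\subset\mathcal H_j$ whenever $F\in\mathcal H_j$.
\end{proof}

\begin{lemma}\label{lem:diag}
Let $\mathcal B$ be a closed ball of radius $R\in(0,1]$ in a Banach space. Let $(Q_b)_{b\in\mathcal B}$ be models, not necessarily definable, such that $b\mapsto H_b(x)\in(-\infty,\infty]$ is continuous for each $x$. Let $\sigma>1$, and let $\mathcal N\subset\mathbb N$ be an infinite set along which $z_n-\sigma\log n\to\infty$. Suppose that for each interior point $b$ of $\mathcal B$, each $\eps>0$ and all large $n\in\mathcal N$, there is a $b'\in\mathcal B$ with $\|b'-b\|\le\eps$ and
\begin{equation}\label{eq:perturb}
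|H_{b'}-H_b|\le\eps\ \text{ on }\{0\le H_b\le\sigma\log n\},\qquad H_{b'}\ge H_b+3\ \text{ on }\{|H_b-z_n|\le2\}.
\end{equation}
Then the class of all $F$ with $1-F\sim c\,\e^{-H_b}$ for some $b\in\mathcal B$ and $c>0$ is not estimable at $(z_n)$.
\end{lemma}
\begin{proof}
Suppose that $\hat x_n$ is consistent on this class, and put $\eps_k:=2^{-k-1}R$. We construct continuous distribution functions $F^{(k)}=1-\e^{-\Lambda_k}$ in the class, such that $\Lambda_k=H_{b_k}+c_k$ on $[x_k,\infty)$ and $\Lambda_k(x_k)<\infty$. To start, let $b_1$ be the centre of $\mathcal B$, $c_1:=0$, $x_1:=Q_{b_1}(1)$ and $\Lambda_1:=(H_{b_1})_+$.

Given $\Lambda_k$, take a large $n=n_k\in\mathcal N$, with $n_k>n_{k-1}$ if $k\ge2$. Define $x_{k+1}:=Q_{b_k}(\sigma\log n)$, and define $x_k^*$ by $\Lambda_k(x_k^*)=z_n-1$. For $n$ large enough, the following hold:
\begin{itemize}
\item[(i)] $x_k<x_{k+1}<x_k^*$, and $\Lambda_k(x_{k+1})\ge z_{n_{k-1}}+1$ if $k\ge2$;
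\item[(ii)] under $F^{(k)}$, the event $\{\hat x_n\ge x_k^*,\ \max_{i\le n}X_i\le x_{k+1}\}$ has probability at least $\frac12$;
\item[(iii)] there is a $b_{k+1}:=b'$ as in (\ref{eq:perturb}) for $b=b_k$ and $\eps=\eps_k$.
\end{itemize}
Here (ii) follows from consistency and $\sigma>1$. Let $\Lambda_{k+1}$ equal $\Lambda_k$ up to $x_{k+1}$ and $H_{b_{k+1}}+c_{k+1}$ from there on, with $c_{k+1}$ determined by continuity. Then $|c_{k+1}-c_k|\le\eps_k$. In particular, all $|c_k|\le\frac12$, and all $b_k$ are interior points. As $|H_{b_k}(x_k^*)-z_{n_k}|\le2$, the second part of (\ref{eq:perturb}) gives
\begin{equation}\label{eq:over}
\Lambda_{k+1}(x_k^*)\ge z_{n_k}+1 .
\end{equation}

Define $\Lambda:=\Lambda_k$ on $(-\infty,x_{k+1}]$ for each $k$, and $\Lambda:=\infty$ from $\lim x_k$ onward. Since $\Lambda(x_k)\to\infty$, $F:=1-\e^{-\Lambda}$ is a distribution function. Let $b_\infty$ and $c_\infty$ be the limits of $b_k$ and $c_k$. By induction, $H_{b_j}(x_1)\ge1-\sum_{i<j}\eps_i>0$. So for $x\in[x_k,x_{k+1}]$ and all $j\ge k$, we have $0\le H_{b_j}(x)\le\sigma\log n_j$. The first part of (\ref{eq:perturb}) yields
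\[
|\Lambda(x)-H_{b_\infty}(x)-c_\infty|\le2\sum_{j\ge k}\eps_j\qquad\forall x\in[x_k,x_{k+1}].
\]
Hence $F$ belongs to the class.

However, $F$ and $F^{(k)}$ agree up to $x_{k+1}$, so (ii) also holds under $F$. By (\ref{eq:over}) and (i),
\[
\Lambda(x_k^*)\ge\Lambda_{k+1}\bigl(\min(x_k^*,x_{k+2})\bigr)\ge z_{n_k}+1 .
\]
Thus $P_F(\Lambda(\hat x_{n_k})\ge z_{n_k}+1)\ge\frac12$ for every $k$, which contradicts consistency.
\end{proof}

\end{document}
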